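# A Short Proof of Corrected Marginal Coverage for Classification-Powered Conformal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification-powered conformal inference (CPCI), due to Li et al. (2026), predicts a zero-inflated outcome by either $\{0\}$ or an interval. Its main theorem asserts coverage at least $\alpha-1/m$ for arbitrary fitted models and every fixed value of a tuning parameter, where $\alpha$ is the nominal level and $m$ is the calibration size. That statement is false as printed. We give a short proof of a corrected bound for the same procedure, assuming only exchangeability. One identity splits the coverage indicator into a main term and three remainders, and averaging over a fold shows that each remainder has nonnegative mean. The bound gives $\alpha-1/(m+1)$ when the classifier scores have no ties and the second-stage level is not truncated at one. Examples show that neither condition can simply be dropped.

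## 1 Introduction

Conformal inference turns a fitted model into prediction sets whose validity rests on exchangeability (Vovk et al., 2005). When the outcome has an atom at zero, as with the amount by which a pollutant exceeds a limit, it is useful to report $\{0\}$ for some subjects and an interval for the others. CPCI (Li et al., 2026) does this in two stages. A classifier assigns roughly a fraction $r$ of subjects to $\{0\}$. The rest receive a conformal interval, at a level adjusted for the coverage that the first stage has already earned.

The main result of Li et al., their Theorem 4.1, states that for every fixed $r$ and arbitrary fitted models,

$$
\mathbb P\bigl(Y_{\rm new}\in\widetilde{\mathcal C}(X_{\rm new})\mid\mathcal D_{\rm train}\bigr)\ \ge\ \alpha-1/m. \tag{1}
$$

**Inequality (1) is false in this generality, so we prove a corrected version.** The obstruction is that a non-zero outcome assigned to $\{0\}$ is missed whatever the second stage does. With the true class probabilities, $r=1/2$ and $\alpha=0.9$, coverage can be at most $0.75$ for every $m$.

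Our contributions are as follows. First, we prove a coverage bound for unmodified CPCI that holds for all $r$, all sample sizes and all fitted models. The proof uses one identity and three averages, and needs no independence, concentration inequality or distribution theory for order statistics. Second, we recover (1), with a slightly better constant, under the two premises that the derivation of CPCI uses without stating them as hypotheses. Third, for independent data with continuous scores, we identify the population quantity whose sign decides whether (1) holds in large samples.

Section 2 collects the tools and reviews earlier work, and Section 3 defines the procedure. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 discusses a repair. The proofs are in the Supplementary Materials that follow.

## 2 Preliminaries

### 2.1 Recap: Quantiles and Exchangeability

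For a list $a=(a_1,\dots,a_N)$ with entries in $(-\infty,\infty]$ and a level $u\in[0,1]$, let

$$
Q_u(a)=\min\bigl\{t\in[-\infty,\infty]:\ \#\{j:a_j\le t\}\ge uN\bigr\}.
$$

This is the usual conformal quantile, of rank $\lceil uN\rceil$, with $Q_0=-\infty$. We use two elementary facts.

**(Q)** At least $uN$ entries are at most $Q_u(a)$. Raising an entry cannot lower $Q_u(a)$, because no count in the definition increases. Raising an entry that already exceeds $Q_u(a)$ leaves the quantile unchanged, because the count at $t=Q_u(a)$ stays the same.

**(E)** Suppose the observations are exchangeable and one of them has index $0$. Let $W_i$ be bounded functions of the data, indexed by a fixed set containing $0$, such that swapping observations $0$ and $i$ turns $W_0$ into $W_i$. Then all the $W_i$ have the same mean. In particular, $\sum_iW_i\ge0$ implies $\mathbb EW_0\ge0$.

### 2.2 Related Work and Challenges

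**Two-Stage Conformal Inference.** Diaz-Rincon et al. (2025) introduced a two-stage procedure of this kind for medication changes, and describe its guarantee as asymptotic. Li et al. (2026) formulate the version studied here. Our starting point is their equation (3), which splits coverage according to the classifier's decision. Their proofs are in a supplement that the arXiv version does not include, so we have not compared the arguments line by line. We know of no other finite-sample proof for CPCI.

**Calibration After Selection.** Facts (Q) and (E) are standard. For (Q), see the proof of Lemma 1 in Tibshirani et al. (2019). Calibrating within a selected group is the Mondrian method (Vovk et al., 2005), which Bao et al. (2024) and Jin and Ren (2024) extend to data-dependent selection. Bao et al. also use the fact that two versions of a rank threshold agree on the selection event. We borrow these ideas and prove what we need directly.

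**Challenge of a Random Level.** In CPCI, one random threshold determines both who reaches the second stage and the level used there. One therefore cannot just multiply the mean level by the probability of reaching that stage. We observe that the dependence has a favorable sign, since lowering the threshold sends more subjects to the second stage and also raises its level. The resulting step is an exchangeable analogue of Chebyshev's association inequality.

## 3 Classification-Powered Conformal Inference

### 3.1 General Framework

All probabilities are conditional on the training data. Thus the classifier $\widehat p$, with values in $[0,1]$, and the regression function $\widehat f$ are fixed. The remaining observations $(X_i,Y_i)$ form a validation set $V$ of size $n\ge1$, two calibration folds $I_1$ and $I_2$ with $|I_1|=m\ge1$, and a test point with index $0$. We assume that these observations are exchangeable. Write

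$$
P_i=\widehat p(X_i),\qquad S_i=|Y_i-\widehat f(X_i)|.
$$

Fix $\alpha,r\in[0,1]$. The validation set defines the functions

$$
Z(t)=\frac1n\sum_{i\in V}\mathbb I\{P_i\le t,\ Y_i=0\},\qquad
\Gamma(t)=\max\Bigl\{0,\min\Bigl\{1,\frac{\alpha-Z(t)}{1-r}\Bigr\}\Bigr\},
$$

with $\Gamma\equiv1$ if $r=1$. Note that $\Gamma$ is nonincreasing. CPCI computes

$$
T=Q_r\bigl((P_i)_{i\in I_1},\,1\bigr),\qquad \gamma=\Gamma(T),\qquad
q=Q_\gamma\bigl((S_i)_{i\in I_2,\,P_i>T},\,+\infty\bigr),
$$

and reports

$$
\widetilde{\mathcal C}(x)=
\begin{cases}
\{0\},&\widehat p(x)\le T,\\
\{y:|y-\widehat f(x)|\le q\},&\widehat p(x)>T.
\end{cases}\tag{2}
$$

In the notation of Li et al., $\alpha$, $T$, $Z(T)$ and $q$ are $\widetilde\alpha$, $\alpha_r$, $r\widehat\beta$ and $q_r$. Their formula for $\widehat\beta$ corresponds to $n=m$.

### 3.2 Two Sources of Under-coverage

Define

$$
\rho=\mathbb P(P_0\le T),\qquad D=\alpha-(1-r)-Z(T),\qquad D_+=\max\{D,0\}.
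$$

Here $\rho$ is the actual probability of a zero prediction. For $r<1$, we have $D>0$ exactly when the requested second-stage level exceeds one and is truncated.

The derivation of CPCI takes $\rho\le r+1/m$, which ties can violate. It also takes the requested level to be attainable, which requires $D\le0$.

## 4 Theoretical Guarantees

Our main result accounts for both effects and assumes nothing beyond exchangeability.

**Theorem 4.1.** *For all $\alpha,r\in[0,1]$ and all $\widehat p,\widehat f$,*

$$
\alpha-(\rho-r)-\mathbb ED_+\ \le\ \mathbb P\bigl(Y_0\in\widetilde{\mathcal C}(X_0)\bigr)\ \le\ \alpha-(\rho-r)-\mathbb ED. \tag{3}
$$

*Moreover $\rho\ge r$. If the scores $P_i$ are almost surely distinct, then $\rho-r<1/(m+1)$.*

The two sides of (3) coincide when $D\ge0$ almost surely, so the lower bound is then exact. When $D\le0$, the lower bound immediately gives the guarantee of Li et al.

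**Corollary 4.2.** *Suppose that $D\le0$ almost surely, as is automatic when $r\le1-\alpha$. If $\rho\le r+1/m$, then (1) holds. If the scores are almost surely distinct, then the coverage exceeds $\alpha-1/(m+1)$.*

For larger $r$, truncation usually has positive probability. The next result shows when this matters.

**Theorem 4.3.** *Suppose that the observations are i.i.d., that $n=m$ and $0<r<1$, and that $\widehat p(X)$ has a continuous distribution function $F$. Choose $t_r$ with $F(t_r)=r$, and set*

$$
\delta=1-\alpha-\mathbb P\bigl(\widehat p(X)\le t_r,\ Y\ne0\bigr).
$$

1. *If $\delta>0$, the coverage is at least $\alpha-1/(m+1)-2e^{-m\delta^2/2}$. Hence (1) holds whenever $e^{m\delta^2/2}\ge2m(m+1)$.*
2. *If $\delta<0$, the coverage is at most $\alpha-|\delta|/2+e^{-m\delta^2/2}$. Hence (1) fails for all large $m$.*

Thus, apart from the boundary case $\delta=0$, inequality (1) holds in large samples exactly when the classifier's false zeros fit within the error budget $1-\alpha$.

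The same proof also corrects the guarantee conditional on the validation data, which is Theorem 4.2 of Li et al., for fixed $r$.

**Theorem 4.4.** *Suppose that the observations are i.i.d., and replace $Z$ by $Z-\varepsilon$ in the definition of $\Gamma$, where $\varepsilon>0$. With probability at least $1-2e^{-2n\varepsilon^2}$,*

$$
\mathbb P\bigl(Y_0\in\widetilde{\mathcal C}(X_0)\mid\mathcal D_{\rm val}\bigr)\ \ge\ \alpha-(\rho-r)-\mathbb E\bigl[(D+\varepsilon)_+\mid\mathcal D_{\rm val}\bigr].
$$

Their adjustment is $\varepsilon=C(\log n/n)^{1/2}$. Our failure probability is then $2n^{-2C^2}$, which is below their $n^{1-C^2/2}$ for $n\ge2$.

## 5 Counterexamples

Both examples have i.i.d. data, $\alpha=0.9$ and $r=1/2$. The classifier is the true probability $\mathbb P(Y\ne0\mid X)$. The regression function and the law of the non-zero outcomes are arbitrary.

**Truncation Without Ties.** Let $X$ be uniform on $(0,1)$ and $\mathbb P(Y\ne0\mid X)=(1+X)/2$. The test point is independent of $T$, so

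$$
\mathbb P\bigl(Y_0\notin\widetilde{\mathcal C}(X_0)\bigr)\ \ge\ \mathbb P(P_0\le T,\ Y_0\ne0)\ \ge\ \rho/2\ \ge\ 1/4.
$$

Coverage is at most $0.75$, which contradicts (1) for every $m\ge7$. Moving the rank of $T$ by one changes $\rho$ by at most $1/(m+1)$, so a different rounding convention does not help. The calculation involves neither the validation set nor the second stage. It therefore also contradicts Theorem 4.2 of Li et al. for fixed $r$.

**Ties With Negligible Truncation.** Let $\mathbb P(Y\ne0\mid X)=0.15$ identically. Then $T=0.15$ and every prediction is $\{0\}$. Coverage equals $0.85$, which contradicts (1) for every $m>20$. Here $D=0.4-Z(T)$ and $Z(T)\to0.85$ in probability, so $\mathbb ED_+\to0$ as $n\to\infty$. Hence $\rho-r$ cannot be replaced by $1/m$ in the lower bound of (3).

## 6 Discussion

We have given an elementary coverage proof for CPCI and identified the two conditions missing from (1). Our results concern fixed $r$. They make no claim about a data-selected $r$ or about interval length. Nor do they dispute the experiments of Li et al.: truncation at a value $r<1$ gives $q=\infty$, which a rule minimizing length avoids when it can.

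A guarantee free of both conditions is available if the procedure is changed. Define

$$
\widetilde S_i=\begin{cases}
S_i,&P_i>T,\\
0,&P_i\le T,\ Y_i=0,\\
+\infty,&P_i\le T,\ Y_i\ne0,
\end{cases}
\qquad
\widetilde q=Q_\alpha\bigl((\widetilde S_i)_{i\in I_2},+\infty\bigr).
$$

Report (2) with $q=\widetilde q$ when $\widetilde q<\infty$, and report $\mathbb R$ otherwise. This set contains $Y_0$ whenever $\widetilde S_0\le\widetilde q$. By (Q), $\widetilde q$ is at least $q'=Q_\alpha((\widetilde S_i)_{i\in I_2\cup\{0\}})$. Applying (E) to $W_i=\mathbb I\{\widetilde S_i\le q'\}-\alpha$ gives coverage at least $\alpha$.

This is ordinary split conformal inference for a nested family of sets (Gupta et al., 2022). It still returns $\{0\}$ or an interval, but it gives up the zero prediction when the first stage makes too many errors.

## Supplementary Materials

### A.1 Proof of Theorem 4.1

Let $A=\mathbb I\{P_0\le T\}$, so that $\mathbb EA=\rho$. The coverage indicator is $A\,\mathbb I\{Y_0=0\}+(1-A)\,\mathbb I\{S_0\le q\}$. Expanding the right side below verifies that

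$$
\mathbb I\{Y_0\in\widetilde{\mathcal C}(X_0)\}=\bigl[Z(T)+(1-r)\gamma\bigr]-(A-r)+R_V+R_1+R_2, \tag{4}
$$

where

$$
R_V=A\,\mathbb I\{Y_0=0\}-Z(T),\qquad R_1=(1-\gamma)(A-r),\qquad R_2=(1-A)\bigl(\mathbb I\{S_0\le q\}-\gamma\bigr).
$$

By the definition of $\gamma$, the bracket in (4) is at least $\min\{\alpha,\,Z(T)+1-r\}=\alpha-D_+$. The lower bound in (3) therefore follows once each remainder is shown to have nonnegative mean. In each case we pool the test point with one fold.

**Validation set.** The threshold $T$ uses no observation in $V\cup\{0\}$. By (E), the indicators $\mathbb I\{P_i\le T,\,Y_i=0\}$ for $i\in V\cup\{0\}$ have equal means. Hence $\mathbb ER_V=0$.

**First fold.** Let $T^*=Q_r\bigl((P_i)_{i\in I_1\cup\{0\}}\bigr)$. Raising $P_0$ to $1$ turns $T^*$ into $T$. By (Q), $T^*\le T$, with equality if $P_0>T^*$. Thus $A=\mathbb I\{P_0\le T^*\}$. Put

$$
W_i=\bigl(1-\Gamma(T^*)\bigr)\bigl(\mathbb I\{P_i\le T^*\}-r\bigr),\qquad i\in I_1\cup\{0\}.
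$$

The threshold $T^*$ is symmetric in these observations, and the function $\Gamma$ uses none of them. By (Q), $\sum_iW_i\ge0$, so (E) gives $\mathbb EW_0\ge0$. If $A=0$, then $T=T^*$ and $R_1=W_0$. If $A=1$, then $R_1\ge W_0$ because $\gamma=\Gamma(T)\le\Gamma(T^*)$. Hence $\mathbb ER_1\ge0$.

**Second fold.** Let $J=\{i\in I_2\cup\{0\}:P_i>T\}$ and $q^*=Q_\gamma\bigl((S_i)_{i\in J}\bigr)$, with $q^*=\infty$ if $J$ is empty. Put

$$
W_i'=\mathbb I\{i\in J\}\bigl(\mathbb I\{S_i\le q^*\}-\gamma\bigr),\qquad i\in I_2\cup\{0\}.
$$

Neither $T$ nor $\gamma$ uses these observations, and $q^*$ is symmetric in them. By (Q), $\sum_iW_i'\ge0$, so (E) gives $\mathbb EW_0'\ge0$. If $A=1$, then $R_2=W_0'=0$. If $A=0$, raising $S_0$ to $+\infty$ turns $q^*$ into $q$, so $q^*\le q$ and $R_2\ge W_0'$. Hence $\mathbb ER_2\ge0$, and the lower bound is proved.

For the upper bound, the coverage indicator is at most $A\,\mathbb I\{Y_0=0\}+1-A$. The mean of this quantity is $\mathbb EZ(T)+1-\rho=\alpha-(\rho-r)-\mathbb ED$.

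Finally, (E) gives $(m+1)\rho=\mathbb E\,\#\{i\in I_1\cup\{0\}:P_i\le T^*\}$. This count is at least $r(m+1)$, and it equals $\lceil r(m+1)\rceil$ when the scores are distinct. ∎

### A.2 Proof of Theorem 4.3

We use the inequality of Hoeffding (1963). The average of $m$ independent indicators exceeds its mean by at least $s>0$ with probability at most $e^{-2ms^2}$, and the same bound holds for the lower tail.

The scores are almost surely distinct, because $F$ is continuous. If $\delta\ge r$, then $r\le1-\alpha$ and Corollary 4.2 applies. Otherwise $0<|\delta|\le r$, since $\delta\ge-r$ always.

Choose $t$ with $F(t)=r-|\delta|/2$. Then $t<1$ and $\mathbb P(t<\widehat p(X)\le t_r)=|\delta|/2$. Set $\eta=e^{-m\delta^2/2}$. The event $T\le t$ requires at least $rm$ of the scores in $I_1$ to be at most $t$, so $\mathbb P(T\le t)\le\eta$.

Suppose $\delta>0$. Then

$$
\mathbb EZ(t)\ \ge\ r-(1-\alpha-\delta)-\delta/2\ =\ \alpha-(1-r)+\delta/2.
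$$

If $T>t$ and $D>0$, then $Z(t)\le Z(T)<\alpha-(1-r)\le\mathbb EZ(t)-\delta/2$. This has probability at most $\eta$. Since $D\le1$, we obtain $\mathbb ED_+\le2\eta$, and Theorem 4.1 proves part 1.

Suppose $\delta<0$. The probability of a miss is at least

$$
\mathbb P(P_0\le t,\ Y_0\ne0)-\mathbb P(T\le t)\ \ge\ (1-\alpha+|\delta|)-|\delta|/2-\eta,
$$

which proves part 2. ∎

### A.3 Proof of Theorem 4.4

Identity (4) holds with $Z(T)-\varepsilon$ in place of $Z(T)$, and its bracket is then at least $\alpha-(D+\varepsilon)_+$. Given $\mathcal D_{\rm val}$, the other observations remain i.i.d. and $\Gamma$ is a fixed nonincreasing function. So $A$ has conditional mean $\rho$, and the arguments for $R_1$ and $R_2$ apply unchanged.

Let $\mu(t)=\mathbb P(\widehat p(X)\le t,\,Y=0)$. The conditional mean of the modified $R_V$ is $\mathbb E[\mu(T)-Z(T)+\varepsilon\mid\mathcal D_{\rm val}]$. It is nonnegative whenever $\sup_{t\le1}|Z(t)-\mu(t)|\le\varepsilon$.

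For $t\le1$, $Z(t)$ is the empirical distribution function of the variables equal to $P_i$ when $Y_i=0$ and to $2$ otherwise. By Massart (1990), the empirical distribution function of $n$ i.i.d. real variables is uniformly within $\varepsilon$ of the true one with probability at least $1-2e^{-2n\varepsilon^2}$. Taking conditional means in (4) completes the proof. ∎
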